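# Stretched-exponential convergence of memoryless sequential algorithms for multi-cluster constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring of clusters minimizes a smooth, strongly convex sum over a closed convex set by passing one vector of the size of the decision variable. Nothing is stored between visits. Each leader combines the received vector linearly with one local projected-gradient residual, using gains fixed in advance. We determine the complexity of this architecture up to a constant factor in the exponent. Suppose that the global residual has a $\beta$-Hölder Jacobian near its zero, $0<\beta\le1$, and let $\gamma=1/\log_2(1+\beta)$. In dimension at least three, suitable matrix gains reach accuracy $\epsilon$ in $O((\log(1/\epsilon))^{16\gamma})$ cycles. With two or more clusters, every choice of gains needs $(\log(1/\epsilon))^{\gamma-o(1)}$ cycles in the worst case. Thus every polynomial rate can be beaten without memory, while a worst-case linear rate is impossible for $\beta<1$. If each local residual has the same regularity, scalar gains achieve $\exp(O((\log\log(1/\epsilon))^2))$ cycles in every dimension. The upper bounds assume exact arithmetic and use very large gains that depend on $\epsilon$.

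**Keywords:** Distributed optimization; Sequential communication; Incremental gradient; Memoryless algorithm; Lower bound

## 1. Introduction

Sequential communication is attractive when the agents of a large network form clusters that are far apart. One vector travels from cluster to cluster, and each cluster updates it with its own data. This is the principle of the incremental methods of Nedić and Bertsekas (2001) and Johansson, Rabi, and Johansson (2009). Guo, Wen, Mao, Li, and Song (2017) combined it with finite-time averaging inside clusters and a correction applied by each leader. They proved asymptotic convergence for diminishing stepsizes.

Sequential algorithms are of two kinds. Those with memory keep gradient tables or reference points, and converge linearly (Blatt, Hero, & Gauchman, 2007; Johnson & Zhang, 2013). Those without memory keep only the travelling vector. The local gradients do not vanish at the optimum, so the usual memoryless methods shrink their steps, and the error after $k$ cycles is of order $1/k$ (Gürbüzbalaban, Ozdaglar, & Parrilo, 2019). Polynomial lower bounds are known for constant stepsizes under various visiting orders (Cha, Lee, & Yun, 2023; Safran & Shamir, 2020). In a related model, Ryu (2020) proved that frugal resolvent splitting of three operators requires an enlarged state.

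Faster memoryless schemes exist in special settings. In one dimension, orders chosen with knowledge of the costs can give a linear rate (Rajput, Lee, & Papailiopoulos, 2022). High-order compositions (Suzuki, 1990) cancel the error caused by sequential updates, and for linear evolutions their length can be polylogarithmic in the accuracy (Murota, Dai, & Koczor, 2026). For nonlinear costs, however, such compositions need more derivatives as their order grows. To our knowledge, only polynomial rates were known for predetermined memoryless schemes at a fixed finite smoothness.

This paper asks how fast the architecture itself can be. Theorem 1 gives a stretched-exponential rate under a local Hölder condition on the Jacobian of the global residual, in dimension at least three. Theorem 2 gives a superpolynomial rate with scalar gains when the condition holds for each cluster. Theorem 3 is a lower bound for all predetermined linear gains. It shows that the exponent in Theorem 1 is optimal within a factor of 16.

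The algorithm recomputes a reference point whenever it is needed and subtracts it afterwards. The cost grows geometrically with the number of iterations, but a Newton-type method needs only $O(\log\log(1/\epsilon))$ iterations. Several ingredients are borrowed. Computing in occupied registers, and multiplying by commutators, come from Ben-Or and Cleve (1992); see also Buhrman, Cleve, Koucký, Loff, and Speelman (2014). The inverse-free Newton iteration is due to Ulm (1967). Amplifying a cycle of small steps appears, with a server that has memory, in Malinovsky, Mishchenko, and Richtárik (2022). Our contributions are to carry out the whole computation inside one message, and to prove that geometric growth of the cost is unavoidable.

## 2. Problem formulation

There are $m$ clusters, and agent $j$ of cluster $i$ has a private differentiable cost $f_i^j:\mathbb R^n\to\mathbb R$. A nonempty closed convex set $X$ is known to everyone. The problem is

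$$\min_{x\in X}F(x),\qquad F=\frac1m\sum_{i=1}^mF_i,\qquad F_i=\sum_{j=1}^{n_i}f_i^j. \tag{1}$$

**Assumption 1.** For some $0<\mu<L$, the function $F$ is $\mu$-strongly convex and each $\nabla F_i$ is $L$-Lipschitz on $\mathbb R^n$.

Let $x^\star$ be the solution, $P_X$ the Euclidean projection, and $\kappa=L/\mu$. Following the normal map of Robinson (1992), define

$$V_i(y)=y-P_X[y]+\frac1L\nabla F_i(P_X[y]),\qquad V=\frac1m\sum_iV_i,\qquad y^\star=x^\star-\frac1L\nabla F(x^\star).$$

Cluster $i$ evaluates its residual $V_i$ by one broadcast and one exact averaging of its agents' gradients, for example by finite-time consensus.

**Assumption 2.** On the ball $\|y-y^\star\|<2r$, the map $V$ is differentiable and its Jacobian satisfies $\|H(y)-H(y')\|\le M\|y-y'\|^\beta$.

**Remark 1.** Assumption 2 holds for some $r,M$ if $\nabla^2F$ is $\beta$-Hölder near $x^\star$ and $P_X$ is smooth near $y^\star$. The latter is true if $x^\star$ is interior, if $X$ is a ball and $\nabla F(x^\star)\ne0$, or if $X$ is a polyhedron and $-\nabla F(x^\star)$ lies in the relative interior of the normal cone.

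For $\beta\in[0,1]$, let $\mathcal P_\beta$ be the class of problems satisfying both assumptions and $\|V_i(0)\|\le R$ for all $i$. The positive parameters $m,n,\mu,L,r,M,R$ are fixed.

A *memoryless protocol* is a recursion

$$y(0)=0,\qquad y(t+1)=C_ty(t)-D_tV_{i_t}(y(t)),\qquad i_t=1+(t\bmod m). \tag{2}$$

The gains $C_t,D_t\in\mathbb R^{n\times n}$ are *public*: they may depend on the parameters and the target accuracy, but not on the problem. A *cycle* is $m$ steps, and the output after $K$ cycles is $\hat x=P_X[y(mK)]$. For $X=\mathbb R^n$, (2) includes the incremental gradient method with arbitrary stepsizes, preconditioners and weight decay.

Our objective is to estimate $K_\beta(\epsilon)$, the least $K$ for which some protocol guarantees $\|\hat x-x^\star\|\le\epsilon$ on all of $\mathcal P_\beta$.

## 3. Distributed optimization algorithm

We first introduce a way to count cycles. We then show how to evaluate residuals, Jacobians and matrix products inside the message. In Sections 3 and 4, $\beta>0$.

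### 3.1. Preliminaries

#### 3.1.1. Projection

**Lemma 1.** Each $V_i$ is 2-Lipschitz, and $I-V$ is a contraction with factor $q=1-1/\kappa$. Moreover, $P_X[y^\star]=x^\star$, $V(y^\star)=0$ and $\|y^\star\|\le\kappa R$. Wherever $H$ exists, $\|I-H\|\le q$, $\|H\|\le2$ and $\|H^{-1}\|\le\kappa$.

**Proof.** Both $P_X$ and $I-P_X$ are nonexpansive. We have $I-V=(I-\nabla F/L)\circ P_X$, and the gradient step is a $q$-contraction. Optimality of $x^\star$ gives $P_X[y^\star]=x^\star$, hence $V(y^\star)=0$. The remaining bounds follow from the contraction property. ∎

#### 3.1.2. Programs and their cost

A *program of length $K$* is a public linear map followed by $K$ cycles of (2), regarded as a map of an arbitrary input $y$. Programs can be concatenated, because a linear map can be absorbed into the gains of the preceding step.

**Definition 1.** Let $\Phi:\mathbb R^n\to\mathbb R^n$ depend on the problem, with $\|\Phi(0)\|$ and the Lipschitz constant of $\Phi$ bounded over $\mathcal P_\beta$. We say that $\Phi$ *costs at most $K$* if a sequence of programs of length $K$ converges to $\Phi$, uniformly over $\mathcal P_\beta$ and over bounded sets of inputs. A problem-dependent vector $u$ costs at most $K$ if the translation $\tau_u(y)=y+u$ does.

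The last condition is stronger than computing $u$. The program must add $u$ to an unknown message without destroying it. All limits below are uniform in the sense of Definition 1.

**Lemma 2.** Costs are subadditive under composition. A limit of maps of cost at most $K$ costs at most $K$, provided it obeys the bounds in Definition 1. If $u$ costs at most $K$, so does $Gu$ for every public matrix $G$.

**Proof.** If programs $\Psi_1,\Psi_2$ approximate $\Phi_1,\Phi_2$, then

$$\|\Psi_2\Psi_1y-\Phi_2\Phi_1y\|\le\|(\Psi_2-\Phi_2)(\Psi_1y)\|+\operatorname{Lip}(\Phi_2)\|\Psi_1y-\Phi_1y\|,$$

and $\Psi_1y$ stays in a bounded set. This proves the first claim. The second is a diagonal argument. For invertible $G$ we have $\tau_{Gu}=G\tau_uG^{-1}$, and singular $G$ follows by taking limits. ∎

### 3.2. Recomputation in place of storage

**Lemma 3.** Let $u$ cost at most $K$, and let $D,G$ be public matrices.

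(a) The map $y\mapsto y+DV_i(u+Gy)$ costs at most $2K+1$.

(b) If $GD=0$, the map $y\mapsto y+DV(u+Gy)$ costs at most $2K+1$. In particular, $V(u)$ costs at most $2K+1$.

(c) If $GD=0$ and $\|u-y^\star\|\le r$ for every problem, then $I+DH(u)G$ costs at most $4K+2$.

**Proof.** For public $\bar D_1,\dots,\bar D_m$, put $\Phi_i(y)=y+\bar D_iV_i(u+Gy)$. Suppose first that $G$ is invertible, and let $\Theta(y)=u+Gy$. Then

$$\Theta\Phi_i\Theta^{-1}(z)=z+G\bar D_iV_i(z),$$

which is a step of (2). Hence $\Phi_m\circ\dots\circ\Phi_1$ consists of $\Theta$, one cycle, and $\Theta^{-1}$. It costs at most $2K+1$. The $V_i$ are 2-Lipschitz, so this composition depends continuously on $G$, and the bound extends to singular $G$.

For (a), take $\bar D_i=D$ and the others zero. For (b), take every $\bar D_i=D/m$. Since $GD=0$, no $\Phi_i$ changes $Gy$, so all clusters evaluate at the same point. The choice $G=0$, $D=I$ gives $\tau_{V(u)}$.

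For (c), two applications of (b) give the map

$$y\mapsto y+\rho^{-1}D\,[V(u+\rho Gy)-V(u)].$$

When $\rho\|Gy\|<r$, it differs from $(I+DH(u)G)y$ by at most $\|D\|M\rho^\beta\|Gy\|^{1+\beta}$. Let $\rho\downarrow0$. ∎

### 3.3. Matrix arithmetic inside the message

Let $n\ge3$ and $p=\lfloor n/3\rfloor$. Divide the coordinates into three groups of size $p$ and two further groups of size at most one. Let $S_k\in\mathbb R^{p\times n}$ select group $k$, padded with zero rows. Then

$$\sum_{k=1}^5S_k^TS_k=I,\qquad S_aS_b^T=\delta_{ab}I_p\quad(a,b\le3).$$

For $Z\in\mathbb R^{p\times p}$ and distinct $a,b\le3$, let $E_{ab}(Z)=I+S_a^TZS_b$. These six shears are conjugate under public permutations, so they have the same cost. So does $E_{ab}(-Z)$, by changing the sign of group $a$.

We say that a problem-dependent matrix $B\in\mathbb R^{n\times n}$ has *shear cost* at most $K$ if all 25 maps $E_{12}(S_kBS_l^T)$ cost at most $K$. Public matrices have shear cost zero.

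**Lemma 4.** Let $B,B'$ have shear costs at most $K,K'$, and let $u$ cost at most $K''$.

(a) $B\pm B'$ has shear cost at most $K+K'$, and $BB'$ has shear cost at most $10(K+K')$.

(b) $Bu$ costs at most $25(2K+K'')$.

(c) If $\|u-y^\star\|\le r$ for every problem, then $H(u)$ has shear cost at most $4K''+2$.

**Proof.** Direct multiplication gives

$$E_{12}(Z)E_{12}(Z')=E_{12}(Z+Z'),$$
$$E_{12}(Z)E_{23}(Z')E_{12}(-Z)E_{23}(-Z')=E_{13}(ZZ').$$

Each block of $BB'$ is a sum of five products of blocks, which proves (a).

For (b), fix $k,l$ and put $Z=S_kBS_l^T$ and $w=S_2^TS_lu$. The map $E_{12}(Z)\tau_wE_{12}(-Z)$ is translation by $E_{12}(Z)w$. By Lemma 2, the vector

$$S_k^TS_1E_{12}(Z)w=S_k^TZS_lu$$

therefore costs at most $2K+K''$. These 25 vectors sum to $Bu$.

For (c), apply Lemma 3(c) with $D=S_1^TS_k$ and $G=S_l^TS_2$. ∎

### 3.4. The algorithm

We define vectors $u_k$ and matrices $B_k$ that no agent ever stores.

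*Step 1.* Starting from zero, apply $u\mapsto u-V(u)$ a fixed number $d_0$ of times. Call the result $u_0$, and put $B_0=\sum_{l<d_0}(I-H(u_0))^l$.

*Step 2.* Apply Ulm's iteration

$$u_{k+1}=u_k-B_kV(u_k),\qquad B_{k+1}=2B_k-B_kH(u_{k+1})B_k. \tag{3}$$

*Step 3.* For the final index $k$, expand $\tau_{u_k}$ recursively by Lemmas 2–4. Choose a program that approximates it within $\epsilon/2$ at the input $0$, for all problems in $\mathcal P_\beta$. The clusters run this program.

## 4. Convergence analysis

**Theorem 1.** Let $n\ge3$, $0<\beta\le1$ and $\gamma=1/\log_2(1+\beta)$. For $0<\epsilon\le1$,

$$K_\beta(\epsilon)\le C\,\bigl(\log_2(2/\epsilon)\bigr)^{16\gamma},$$

where $C$ depends only on $\kappa,r,M,R,\beta$.

**Proof.** We first bound the error of (3). Write $H_\star=H(y^\star)$ and

$$e_k=\|u_k-y^\star\|,\qquad b_k=\|B_k-H_\star^{-1}\|,\qquad\theta_k=\max(e_k^\beta,b_k).$$

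Put $a_1=2+2\kappa M$ and $a=2+a_1+4\kappa^2Ma_1$. By Lemma 1, $e_0\le q^{d_0}\kappa R$. Once $e_0\le r$, we also have $b_0\le\kappa q^{d_0}+\kappa^2Me_0^\beta$. We can thus fix $d_0$ so that

$$\theta_0\le\min\bigl(r^\beta,\tfrac12a^{-1/\beta}\bigr). \tag{4}$$

Suppose that $\theta_k$ obeys the bound (4). Then $\|B_k\|\le2\kappa$, and

$$u_{k+1}-y^\star=(I-B_kH_\star)(u_k-y^\star)-B_k[V(u_k)-H_\star(u_k-y^\star)].$$

It follows that

$$e_{k+1}\le2b_ke_k+2\kappa Me_k^{1+\beta}\le a_1\theta_ke_k\le e_k\le r,$$

and hence $e_{k+1}^\beta\le a_1\theta_k^{1+\beta}$. Next,

$$B_{k+1}-H_\star^{-1}=-(B_k-H_\star^{-1})H_\star(B_k-H_\star^{-1})-B_k[H(u_{k+1})-H_\star]B_k,$$

so $b_{k+1}\le2b_k^2+4\kappa^2Me_{k+1}^\beta$. Together these give $\theta_{k+1}\le a\theta_k^{1+\beta}\le\theta_k$. By induction,

$$e_k\le a^{1/\beta}\theta_k\le2^{-(1+\beta)^k}. \tag{5}$$

We now count cycles. By Lemmas 3 and 4, the cost of $u_0$ and the shear cost of $B_0$ are at most some $K_0\ge1$ depending only on $d_0$. If both costs are at most $K\ge1$ at index $k$, the same lemmas give the following bounds.

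| Quantity | Cost or shear cost at most |
|---|---|
| $V(u_k)$ | $3K$ |
| $u_{k+1}$ | $K+25(2K+3K)=126K$ |
| $H(u_{k+1})$ | $506K$ |
| $H(u_{k+1})B_k$ | $5070K$ |
| $B_{k+1}$ | $2K+10\cdot5071K<2^{16}K$ |

Thus $u_k$ costs at most $2^{16k}K_0$. Take $k=\lceil\gamma\log_2\log_2(2/\epsilon)\rceil$. By (5), $e_k\le\epsilon/2$, so the program in Step 3 ends within $\epsilon$ of $y^\star$. Its projection is within $\epsilon$ of $x^\star$. The theorem follows with $C=2^{16}K_0$. ∎

With scalar gains and $X=\mathbb R^n$, recursion (2) is the classical incremental gradient method with weight decay. Even this method can beat every polynomial rate.

**Theorem 2.** Let $n\ge1$ and $0<\beta\le1$. Restrict $\mathcal P_\beta$ to problems in which each $V_i$ satisfies the condition of Assumption 2. Then a protocol with $C_t=c_tI$ and $D_t=\alpha_tI$, where $c_t,\alpha_t\in\mathbb R$, reaches accuracy $\epsilon$ in $\exp(O((\log\log(1/\epsilon))^2))$ cycles as $\epsilon\to0$.

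**Proof.** Measure cost using scalar programs on the restricted class. Lemmas 2 and 3(a,b) remain valid for scalar $D,G$, with the same proofs.

Let $u$ cost at most $K\ge1$, with $\|u-y^\star\|\le r$. Let $H_i$ be the Jacobian of $V_i$ at $u$. Applying Lemma 3(a) twice and taking the limit of a difference quotient, as in Lemma 3(c), shows that $I-\delta H_i/m$ costs at most $4K+2$. Therefore

$$U_\delta=(I-\delta H_m/m)\cdots(I-\delta H_1/m)$$

costs at most $6mK$. As $\delta\to0$, we have $U_\delta\to I$ and $\tilde H_\delta:=(I-U_\delta)/\delta\to H(u)$.

Fix $d\ge1$ and put $v=V(u)$. There are public scalars $\lambda_l$, depending on $\delta$ and $d$, with

$$\sum_{l<d}(I-\tilde H_\delta)^l=\sum_{l<d}\lambda_lU_\delta^l.$$

By Horner's rule, the composition $\tau_{\lambda_0v}U_\delta\tau_{\lambda_1v}\cdots U_\delta\tau_{\lambda_{d-1}v}$ sends $y$ to $U_\delta^{d-1}y+\sum_{l<d}(I-\tilde H_\delta)^lv$. Letting $\delta\to0$, we find that

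$$u^+=u-\sum_{l<d}(I-H(u))^lV(u)$$

costs at most $K+3dK+6m(d-1)K\le9mdK$. Moreover,

$$u^+-y^\star=(I-H(u))^d(u-y^\star)-\sum_{l<d}(I-H(u))^l[V(u)-H(u)(u-y^\star)].$$

Choose $d=\lceil\kappa\ln(2/\epsilon)\rceil$, so that $q^d\le\epsilon/2$. If $\bar e=\max(\|u-y^\star\|,\epsilon/2)\le1$, we obtain

$$\|u^+-y^\star\|\le(1+\kappa M)\bar e^{1+\beta}.$$

Start from $u_0$, with $d_0$ large and $\epsilon$ small enough that $\bar e\le\min(r,\frac12(1+\kappa M)^{-1/\beta})$. After $k=O(\log\log(1/\epsilon))$ such steps the error is at most $\epsilon/2$. The cost is at most $(9md)^kK_0$. Finish as in Step 3. ∎

**Remark 2.** These are complexity results and not practical tuning rules. The limits in Lemmas 2 and 3 produce very large gains, and exact arithmetic is assumed. Only the final message estimates the solution. The constant $K_0$ grows exponentially with $d_0$, and hence with $\kappa$.

## 5. A lower bound for all gains

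The next result also allows any predetermined visiting order $i_t$, and the addition of a public vector $\zeta_t$ at each step of (2).

**Theorem 3.** Let $m\ge2$, $n\ge1$ and $0\le\beta\le1$. There are an absolute constant $c$ and an integer $N_0$, depending only on the parameters of $\mathcal P_\beta$, with the following property. For every protocol with $T$ steps, some problem in $\mathcal P_\beta$ with $X=\mathbb R^n$ and $C^\infty$ strongly convex $F_i$ satisfies

$$\|y(T)-x^\star\|\ge\exp\bigl(-c\,N^{\log_2(1+\beta)}\ln^3N\bigr),\qquad N=\max(T+2,N_0).$$

The hard problem has nested perturbations, each visible only close to the solution. We show that resolving one more perturbation doubles the number of visits needed at the preceding level.

### 5.1. Nested sets of visiting times

Take $N_0\ge\max(m,n,12)$, and put

$$h=\lceil\log_2N\rceil+1,\qquad\varrho=N^{-3h}.$$

We will use costs

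$$F_i(x)=\frac{\mu+L}2\Bigl(\frac12\|x\|^2-\psi_i(x)\Bigr). \tag{6}$$

After absorbing the factor $(\mu+L)/(2L)$ into $D_t$, the protocol reads

$$y(t+1)=A_ty(t)+D_t\nabla\psi_{i_t}(y(t))+\zeta_t,\qquad A_t=C_t-D_t.$$

Assume for now that every $A_t$ is invertible. Put $J(s,t)=A_{t-1}\cdots A_s$ and $W_l=A_l^{-1}D_l$. If $\bar y(t)$ is the trajectory for $\psi_i=0$, then

$$y(t)=\bar y(t)+\sum_{l<t}J(l,t)W_l\nabla\psi_{i_l}(y(l)). \tag{7}$$

Starting from $Q_0=\{0,\dots,T\}$, define for $j=1,\dots,h$

$$Z_{j,i}(t)=\sum_{l\in Q_{j-1},\ l<t,\ i_l=i}J(l,t)W_l,\qquad\Delta_j(t)=\max_i\Bigl\|Z_{j,i}(t)-\frac1mI\Bigr\|.$$

There are fewer than $N$ values $\Delta_j(t)$. Hence for some $\varrho_j\in[0,\varrho)$, none lies in $(\varrho_j,\varrho_j+\varrho/N]$. Set

$$Q_j=\{t\in Q_{j-1}:\Delta_j(t)\le\varrho_j\}.$$

These sets depend only on the protocol. Call an interval $[s,t]$ with $s<t$ *$(j,\delta)$-active* if $s,t\in Q_j$ and

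$$\max(\|W_s\|,\|J(s,t)-I\|)\ge\delta.$$

**Lemma 5.** Let $j\ge1$ and $N^2\varrho\le\delta\le1/8$. Every $(j,\delta)$-active interval contains two $(j-1,\delta/N^3)$-active intervals with disjoint interiors.

**Proof.** Let $[s,t]$ be the interval. Write $J=J(s,t)$, $\nu=1+\|J\|$ and $\delta'=\delta/N^3$. The matrices

$$\Sigma_i=\sum_{l\in Q_{j-1}\cap[s,t),\ i_l=i}J(l,t)W_l=Z_{j,i}(t)-JZ_{j,i}(s)$$

satisfy

$$\|\Sigma_i-(I-J)/m\|\le\varrho\nu. \tag{8}$$

Call $l\in Q_{j-1}\cap[s,t)$ *significant* if $\|J(l,t)W_l\|\ge2\nu\delta'$. We claim that there are two significant indices.

Suppose first that $\|I-J\|\ge\delta$. Then $\nu\le3\|I-J\|/\delta$, so (8) gives

$$\|\Sigma_i\|\ge\nu\Bigl(\frac\delta{3m}-\varrho\Bigr)\ge\frac{\nu\delta}{4N}.$$

Each of $\Sigma_1$ and $\Sigma_2$ thus has a term of norm at least $\nu\delta/(4N^2)\ge2\nu\delta'$. The two terms belong to different clusters, so their indices differ.

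Otherwise, $\|I-J\|<\delta\le\|W_s\|$. Then $\nu\le3$ and $\|JW_s\|\ge7\delta/8$, so $s$ is significant. By (8), $\|\Sigma_{i_s}\|\le\delta/2+3\varrho\le5\delta/8$. Some other term of $\Sigma_{i_s}$ therefore has norm at least $\delta/(4N)\ge2\nu\delta'$. This proves the claim.

Let $l<l'$ be significant. If both $\|W_l\|$ and $\|W_{l'}\|$ are at least $\delta'$, take the intervals $[l,l']$ and $[l',t]$.

If not, one of the two indices, say $w$, has $\|J(w,t)\|>2\nu$. Then $w\ne s$ and $\|J(w,t)-I\|\ge1$. Since $J(w,t)=J\,J(s,w)^{-1}$, we also have $\|J(s,w)^{-1}\|>2$, which forces $\|J(s,w)-I\|\ge1/2$. Take $[s,w]$ and $[w,t]$. ∎

**Lemma 6.** $T\notin Q_h$.

**Proof.** Otherwise $\|Z_{h,1}(T)\|\ge1/m-\varrho\ge1/(2N)$. Some $l\in Q_{h-1}$ with $l<T$ then has $\|J(l,T)W_l\|\ge1/(2N^2)$. The interval $[l,T]$ is $(h-1,N^{-3})$-active, since this product would otherwise have norm at most $2N^{-3}$.

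Apply Lemma 5 through $h-1$ levels, with $\delta=N^{-3},\dots,N^{-3(h-1)}$. This gives $2^{h-1}\ge N>T$ subintervals of $[0,T]$ with disjoint interiors and length at least one, a contradiction. ∎

### 5.2. Construction of the costs

**Lemma 7.** Let $Y\subset\mathbb R^n$ have at most $N$ points, and let $g>0$ and $\xi\in\mathbb R^n$. There is a $C^\infty$ function $\phi$ whose gradient equals $\xi$ on $Y$ and vanishes at distance at least $g$ from $Y$, with

$$\|\nabla^k\phi\|\le c_1N^4\|\xi\|g^{1-k},\qquad k=1,2,3,$$

for an absolute constant $c_1$. Consequently, $\nabla^2\phi$ is $\beta$-Hölder with constant $2c_1N^4\|\xi\|g^{-1-\beta}$.

**Proof.** Let $b$ be a smooth radial function with a fixed profile in $[0,1]$, equal to one for $\|x\|\le1/4$ and to zero for $\|x\|\ge1/2$. Put

$$\chi(x)=1-\prod_{z\in Y}\bigl(1-b((x-z)/g)\bigr).$$

The product rule gives $\|\nabla^k\chi\|=O((N/g)^k)$. Each connected component $U$ of the open $g$-neighborhood of $Y$ has diameter at most $2Ng$. Choose $z_U\in U$, set $\phi(x)=\chi(x)\xi^T(x-z_U)$ on $U$, and set $\phi=0$ elsewhere. The product rule gives the derivative bounds. The Hölder bound follows from $\min(2/g,s/g^2)\le2s^\beta g^{-1-\beta}$ for $s>0$. ∎

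**Proof of Theorem 3.** Set $g_0=1$ and

$$\sigma_j=N^{-7}g_{j-1}^{1+\beta},\qquad g_j=N^{-5}\varrho\,\sigma_j.$$

Let $\xi_{j,i}$ be independent and uniform on $[-1,1]^n$, and define the points

$$z_t=\bar y(t)+\sum_{j=1}^h\sum_{i=1}^m\sigma_jZ_{j,i}(t)\xi_{j,i}.$$

Add an index $\star$, with $\bar y(\star)=0$ and $Z_{j,i}(\star)=I/m$. Write $Q_j^\star=Q_j\cup\{\star\}$.

*Separation.* Let $t\in Q_j^\star$ and $t'\in Q_{j-1}\setminus Q_j$. By the choice of $\varrho_j$, we have $\|Z_{j,i}(t)-Z_{j,i}(t')\|\ge\varrho/N$ for some $i$. Some entry of this matrix has modulus at least $\varrho/N^2$. A coordinate of $z_t-z_{t'}$ is therefore affine in one entry of $\xi_{j,i}$, with slope of modulus at least $\sigma_j\varrho/N^2$. Conditioning on all other entries gives

$$\Pr(\|z_t-z_{t'}\|<g_j)\le N^{-3}.$$

There are at most $N^2$ such pairs in total, since $t'$ determines $j$. We can thus fix the $\xi_{j,i}$ so that none of these events occurs. As the $g_j$ decrease,

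$$\|z_t-z_{t'}\|\ge g_j\qquad\text{for all }t\in Q_j^\star,\ t'\in Q_0\setminus Q_j. \tag{9}$$

*The costs.* Let $\phi_{j,i}$ be given by Lemma 7 for $Y=\{z_t:t\in Q_{j-1}^\star\}$, $g=g_{j-1}$ and $\xi=\xi_{j,i}$. Use $\psi_i=\sum_j\sigma_j\phi_{j,i}$ in (6).

Since $h\le N$ and $\|\xi_{j,i}\|\le\sqrt N$, the norms of $\nabla\psi_i$ and $\nabla^2\psi_i$, and the Hölder constant of $\nabla^2\psi_i$, are at most $2c_1/N$. For large $N_0$, the $F_i$ are therefore strongly convex and the problem lies in $\mathcal P_\beta$.

*The error.* By (9),

$$\nabla\psi_i(z_t)=\sum_{j:\ t\in Q_{j-1}^\star}\sigma_j\xi_{j,i}.$$

Induction in (7) now gives $y(t)=z_t$ for $0\le t\le T$. For $t=\star$, the same formula gives $\sum_i\nabla\psi_i(z_\star)=mz_\star$, so $x^\star=z_\star$. Lemma 6 and (9) yield $\|y(T)-x^\star\|\ge g_h$. Finally,

$$\ln\frac1{g_h}=(3h+12)\ln N\sum_{j<h}(1+\beta)^j=O\bigl(N^{\log_2(1+\beta)}\ln^3N\bigr),$$

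with an absolute implied constant.

*Singular gains.* If some $A_t$ is singular, replace every $C_t$ by $C_t+\lambda I$. All $A_t$ become invertible for small $\lambda\ne0$. As $\lambda\to0$, the change in $y(T)$ tends to zero uniformly over $\mathcal P_\beta$, because the $V_i$ are 2-Lipschitz and $\|V_i(0)\|\le R$. The number $g_h$ does not depend on the gains, so the original protocol has error at least $g_h/2$ on one of these problems. ∎

The same construction works for a compact $X$: take a ball that contains all the points $z_t$ and the ball of Assumption 2.

**Corollary 1.** If $m\ge2$, $n\ge3$ and $0<\beta\le1$, then as $\epsilon\to0$,

$$\bigl(\log(1/\epsilon)\bigr)^{\gamma-o(1)}\le K_\beta(\epsilon)\le O\Bigl(\bigl(\log(1/\epsilon)\bigr)^{16\gamma}\Bigr),\qquad\gamma=\frac1{\log_2(1+\beta)}.$$

The lower bound also holds for $n\le2$. For $\beta=0$, $m\ge2$ and every $n$, we have $K_0(\epsilon)\ge\exp(\Omega(\ln^{1/3}(1/\epsilon)))$.

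**Proof.** Combine Theorem 1 with Theorem 3 for $T=mK$. ∎

## 6. Conclusion

Polynomial convergence is not inherent in passing a single vector among memoryless clusters. Under Assumptions 1 and 2 with $\beta>0$, in exact arithmetic, with at least two clusters and in dimension at least three, the optimal number of cycles for predetermined linear gains is $(\log(1/\epsilon))^{\Theta(1/\beta)}$. With only Lipschitz gradients, no polylogarithmic bound is possible. A second travelling vector would allow the full gradient to be accumulated and would give a linear rate, so for $\beta<1$ the additional memory provably helps.

Several questions remain open: the exact exponent between $\gamma$ and $16\gamma$, the possibility of a linear rate at $\beta=1$, and the best rates for scalar gains or for gains of moderate size.
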